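# BUFERA: Optimal Malicious Node Filtering in Federated Learning via Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning server can protect itself by discarding nodes that look malicious. The rank-based detector MANDERA is known to do so correctly in a double limit, for independent gradient coordinates and a few prescribed attacks. We determine, up to absolute constants, what detection can achieve against **every** attack at finite size, with dependent coordinates and heterogeneous benign nodes. Suppose a fraction $\varepsilon$ of $n$ nodes is malicious and $L$ benign nodes may be discarded, with $L$ at most a small multiple of $\varepsilon n$. Then the minimax mean squared quantile error of the retained nodes has order

$$\frac1n+\varepsilon^2\min\Big\{1,\ \frac1L+\frac{\log(en/L)}{d}+\eta^2\Big\},$$

where $d$ is an effective dimension and $\eta$ measures heterogeneity. The lower bound covers detectors that see the raw messages. The upper bound is attained by BUFERA, a deterministic method that sees only ranks and does not know $\varepsilon$. Its polynomial-time version attains the rate for homogeneous nodes whose coordinates are independent or satisfy $d\ge\varepsilon n$. BUFERA also keeps exact detection under the attacks treated by MANDERA.

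## 1 Introduction

In federated learning (FL), local nodes compute gradients on private data and a server combines them. The server cannot audit these computations, so a Byzantine attacker who controls some nodes can send whatever does the most damage.

One line of defense is robust aggregation. Coordinate-wise medians (Yin et al., 2018) are insensitive to scale, but can be biased by order $\varepsilon$ in all coordinates at once. Spectral methods avoid this accumulation (Diakonikolas et al., 2016; Lai et al., 2016; Steinhardt et al., 2018) and have been used in FL (Allouah et al., 2023), but they rely on moments of the raw messages. Novikov et al. (2023) dispense with moments for symmetric noise by filtering clipped residuals.

A second line is malicious node detection. Zhu et al. (2021) introduced MANDERA, which clusters nodes by the mean and variance of their coordinate-wise ranks. Their main result (Theorem 3) says that the benign set is recovered with probability tending to one under Gaussian, sign flipping and zero gradient attacks. It assumes independent coordinates and identically distributed data, and it lets both the dimension and the local sample size diverge. A later revision adds the mean shift attack and general formulas for the limiting rank moments. Adaptive attacks are left open.

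Exact recovery cannot extend to all attacks, because a malicious node may copy a benign one. What can be asked is that few benign nodes be lost and that the retained nodes be nearly as informative as a clean sample. These two demands conflict, and we find the optimal trade-off between them.

Our contributions are the following. **(1)** We give a rank-only detector with a finite-sample guarantee under every attack (Theorem 2). **(2)** We prove a matching lower bound for all detectors (Theorem 1). **(3)** We retain exact detection under MANDERA's attacks, now with dependent coordinates (Corollary 1). **(4)** We remove the $\varepsilon^2$ term from the squared error of the median gradient in high dimension (Corollary 2). **(5)** For product distributions, we remove a logarithmic factor from the bound of Novikov et al. (2023), whose removal they pose as a question for a wider class (Corollary 3).

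Several ideas are borrowed. Ranking comes from Zhu et al. (2021), and the accounting of benign against malicious penalties comes from the spectral methods above. Filtering a bounded transform around the current estimate follows Novikov et al. (2023). Saving inliers at the price of a weaker moment bound appears in Dunagan and Vempala (2004), Goel et al. (2024) and Klivans et al. (2025). Our lower bound develops the mimic attack of Karimireddy et al. (2022) and uses a two-point argument as in Chen et al. (2018). To our knowledge, the minimax trade-off and its attainment from ranks are new.

## 2 Defense Formalization

### 2.1 Notations

There are $n_1$ benign nodes, forming a set $B$, and $n_0=n-n_1=\varepsilon n$ malicious nodes. Node $i$ sends row $M_i$ of the message matrix $M\in\mathbb R^{n\times p}$. The benign rows are independent, and $M_{ij}$ has a continuous distribution function $F_{ij}$ for $i\in B$. Put $F_j=n_1^{-1}\sum_{i\in B}F_{ij}$.

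An *attack* is any randomized rule for producing the malicious rows, with full knowledge of the benign rows, their laws and the detector. The matrix $R$ holds the increasing ranks within each column of $M$, with ties broken by node index. On $\mathbb R^p$ we always use the normalized inner product $\langle a,b\rangle=p^{-1}\sum_ja_jb_j$ and its norm. The letters $c,C$ denote positive absolute constants.

For a set $S$ of nodes, let $Q_{S,j}(u)$ be the $\lceil u|S|\rceil$-th smallest of the values $M_{ij}$, $i\in S$. The *distortion* of $S$ is

$$D(S)=\sup_{0<u<1}\frac1p\sum_{j=1}^p\big(F_j(Q_{S,j}(u))-u\big)^2,\qquad D(\emptyset)=1 .$$

This loss controls all quantile levels and is unaffected by the scale of each coordinate. A clean sample has expected distortion $O(1/n)$. Keeping all nodes gives $O(1/n+\varepsilon^2)$.

### 2.2 Behaviour of benign nodes

We replace independence of coordinates by a parameter that every distribution possesses.

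**Definition 1** (Hölder index). *A random vector $X\in\mathbb R^p$ has Hölder index at most $\kappa\in[1,p]$ if, for all measurable $h_j\ge0$,*

$$\mathbb E\prod_jh_j(X_j)\le\prod_j\big(\mathbb E\,h_j(X_j)^\kappa\big)^{1/\kappa}.\tag{1}$$

Independent coordinates give $\kappa=1$. By Hölder's inequality, (1) holds for independent blocks of size at most $\kappa$, and hence always for $\kappa=p$. It also holds for a Gaussian vector whose correlation matrix has operator norm at most $\kappa$ (Chen et al., 2015, Theorem 1(i)). Averaging independent per-sample gradients preserves (1), by Appendix A.

Let $\mathcal P(\kappa,\eta)$, with $0\le\eta\le1$, be the class of benign laws in which every row satisfies (1) and

$$\frac1p\sum_j\sup_x|F_{ij}(x)-F_j(x)|^2\le\eta^2 .$$

We fix an integer budget $L\ge1$ and assume throughout that $n_0+L\le n/2$. Write

$$d=\frac p\kappa,\qquad \psi_k=\frac1k+\frac{\log(en/k)}d+\eta^2,\qquad \tau=28\sqrt{\psi_L},\qquad \rho=6\eta+\sqrt{\frac{\log(6n^5d)}{2d}} .$$

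A *pattern* is a choice of one open or closed half-line $H_j$ from $-\infty$ to some $x_j$ in each column. It defines vectors $Y_i=(\mathbb I(M_{ij}\in H_j))_j$ and $\phi=(F_j(x_j))_j$.

For distinct nodes $k,i,l$, let $\pi_s$ be the fraction of columns in which exactly $s$ of $i,l$ rank below $k$. We say that $k$ *fits* $\{i,l\}$ if $|\pi_s-1/3|\le\rho$ for $s=0,1,2$.

The attacker influences which thresholds the server examines, so the benign nodes must be controlled for all patterns together. Lemma 1 does this, and is proved in Appendix A.

**Lemma 1.** *For a law in $\mathcal P(\kappa,\eta)$ there is an event $\mathcal E$, determined by the benign rows, with $\mathbb P(\mathcal E)\ge1-1/(n^2d)$. On $\mathcal E$, no two benign entries in a column are tied, and:*

*(i) for $k\in\{L,n_1\}$, every pattern, every $\|a\|\le1$ and every $J\subseteq B$ with $|J|\le k$,*
$$\sum_{i\in J}\langle a,Y_i-\phi\rangle^2\le784\,k\psi_k;\tag{2}$$

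*(ii) every benign node fits every pair of other benign nodes.*

*Moreover, $W=\sup_{\rm patterns}\|\sum_{i\in B}(Y_i-\phi)\|$ satisfies $\mathbb EW^2\le26n$.*

### 2.3 Malicious node detection for exposed attacks

**Definition 2** (Exposed attack). *A realized attack is exposed if no malicious node fits any pair of benign nodes.*

Let $\Gamma(i,l)$ consist of $i$, $l$ and all nodes that fit $\{i,l\}$. Call a set *closed* if it contains $\Gamma(i,l)$ for any two of its members $i\ne l$. Define $S_0$ as the intersection of those sets $\Gamma(i,l)$ that are closed and have more than $n/2$ elements. If there are none, $S_0$ contains all nodes. This screening step cannot be turned against benign nodes (Appendix B).

**Lemma 2.** *On $\mathcal E$, we have $B\subseteq S_0$ under every attack, with equality if the attack is exposed.*

### 2.4 Malicious node filtering for arbitrary attacks

Malicious nodes that survive screening may still move the quantiles by acting together. We look for such coordination in thresholded ranks.

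A *cut* $(c_1,\dots,c_p)\in\{1,\dots,n\}^p$ assigns to every node the vector $Y_i=(\mathbb I(R_{ij}\le c_j))_j$. Let $x_j$ be the entry of rank $c_j$ in column $j$. On $\mathcal E$, at most one benign entry equals $x_j$. The benign $Y_i$ therefore agree with those of a pattern with endpoints $x_j$, and (2) applies to cuts. We write $\bar Y_J$ for the average of $Y_i$ over $J$.

A *test* is a cut together with a unit vector $a$. With $y_i=\langle a,Y_i\rangle$ and $\tilde y$ the median of all $n$ values $y_i$, it gives node $i$ the score

$$t_i=(y_i-\tilde y)^2\,\mathbb I(|y_i-\tilde y|>2\tau).$$

Given a current set $S$, we use one of two families of tests.

- **Full version.** Take all cuts, and all directions of nonzero vectors $\bar Y_S-\bar Y_J$ with $\emptyset\ne J\subseteq S$.
- **Spectral version.** For $r=1,\dots,|S|$, take the *level-$r$ cut*, where $c_j$ is the $r$-th smallest of the ranks $R_{ij}$, $i\in S$. Pair it with a direction maximizing the variance of $(y_i)_{i\in S}$.

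A *run* with parameter $f$ starts from $S=S_0$ and zero penalties. While some test has $\sum_{i\in S}t_i>4\tau^2f$, it adds $t_i/\max_{l\in S}t_l$ to the penalty of each $i\in S$, and discards all nodes whose penalty has reached 1. The run is *accepted* if its total penalty is at most $f$.

Each step discards a node, and no penalty reaches 2. Thus runs terminate, and any $f\ge2n$ is accepted. Appendix B shows that the acceptance rule enforces the budget without knowledge of $n_0$.

**Lemma 3.** *On $\mathcal E$, the first accepted run among $f=L,2L,4L,\dots$ has $f\le4(n_0+L)$ and discards at most $L-1$ benign nodes. If $S_0=B$, it discards none.*

### 2.5 Limits of detection under the copy attack

**Definition 3** (Copy attack). *The attacker selects $k$ benign nodes and has $\lfloor n_0/k\rfloor$ malicious nodes repeat the message of each. Any remaining malicious nodes send a constant vector.*

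A detector cannot tell an original from its copies. When $k$ is a large multiple of $L$, it must therefore keep most copies, even if the attacker has selected the most damaging originals.

Call a detector *$L$-safe* if its output $S$ satisfies $\mathbb E|B\setminus S|\le L$ for all choices of $B$, of the law in $\mathcal P(\kappa,\eta)$, and of the attack. It may be randomized, see $M$, and know $n_0,\kappa,\eta$. Let $\mathcal R(L)$ be the infimum, over $L$-safe detectors, of the worst-case value of $\mathbb ED(S)$. The next result is proved in Appendix C.

**Theorem 1.** *(a) If $1\le L\le cn_0$, then*
$$\mathcal R(L)\ge c\Big(\frac1n+\varepsilon^2\min\{1,\psi_L\}\Big).$$

*(b) If $\kappa\ge2$ and $n_0\ge1$, then for every estimator $\hat\theta(M)$ there are a benign set, a law in $\mathcal P(\kappa,0)$ and an attack with*
$$\mathbb E\frac1p\sum_j\Big(F_j(\hat\theta_j)-\frac12\Big)^2\ge c\Big(\frac1n+\varepsilon^2\min\Big\{1,\frac{\log(e/\varepsilon)}d\Big\}\Big).$$

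### 2.6 BUFERA

Combining the two stages gives *BUdgeted FiltEring via RAnking*.

---
**Algorithm 1** BUFERA

**Input:** the rank matrix $R$, the budget $L$, and the bounds $\kappa,\eta$.

1. Compute the screened set $S_0$.
2. Perform runs with $f=L,2L,4L,\dots$ until one is accepted.

**Output:** the set $\hat B$ retained by that run.

---

Our main guarantee is proved in Appendix D.

**Theorem 2.** *Let $\bar\varepsilon=(n_0+L)/n\le1/2$. For every law in $\mathcal P(\kappa,\eta)$ and every attack, the following hold.*

*(a) On $\mathcal E$, both versions discard at most $L-1$ benign nodes, and $\hat B=B$ if the attack is exposed. Both versions are $L$-safe.*

*(b) The full version satisfies*
$$\mathbb ED(\hat B)\le C\Big(\frac1n+\bar\varepsilon^2\min\{1,\psi_L\}\Big).\tag{3}$$

*(c) The spectral version satisfies (3) with an additional term $C\varepsilon(1/d+\eta^2)$. It satisfies (3) itself when the coordinates are independent, $\kappa=1$ and $\eta=0$.*

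Together, Theorems 1 and 2 give

$$\boxed{\ \mathcal R(L)\asymp\frac1n+\varepsilon^2\min\Big\{1,\ \frac1L+\frac{\log(en/L)}d+\eta^2\Big\},\qquad 1\le L\le cn_0.\ }$$

The additional term in (c) is absorbed by $1/n$ when $d\ge n_0$ and $\eta^2\le1/n_0$.

For homogeneous nodes and a large model, $\eta=0$ and $d\ge n$, the rate is $1/n+\varepsilon^2/L$ and is attained in polynomial time. A bounded budget then gives no improvement in order over keeping everyone. For $\varepsilon\le1/4$, a budget of order $\lceil\varepsilon^2n\rceil$ is necessary and sufficient for the accuracy of a clean sample.

For $\eta=0$, $\kappa\ge2$ and $L=n_0$, the bound (3) also matches Theorem 1(b). In that case, selecting nodes by their ranks and taking medians is optimal among all estimators.

**Remark.** *For the full version, the proof allows the supremum over $u$ inside the sum defining $D$. Thus (3) also bounds the mean squared Kolmogorov distance of the retained marginals.*

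## 3 Applications

The corollaries below are proved in Appendix E. In the first two, a benign message is the average of $N_i\ge N^*$ independent per-sample gradients, with coordinate means $\mu_j$ and variances $\sigma_j^2$. Let $m_b$ be the average benign message.

### 3.1 Exact detection under typical attacks

A malicious node sends $m_b$ plus independent $\mathcal N(0,\Sigma)$ noise in the Gaussian attack. It sends a negative multiple of $m_b$ in the sign flipping and zero gradient attacks. For these two cases, respectively, put

$$\nu=\frac1p\sum_j\min\Big\{1,\frac{\sigma_j}{\sqrt{N^*\Sigma_{jj}}}\Big\},\qquad \nu=\frac1p\sum_j\min\Big\{1,\frac{3\sigma_j^2}{N^*\mu_j^2}\Big\}.$$

In the mean shift attack, it subtracts $z>0$ empirical benign standard deviations from each coordinate of $m_b$.

**Corollary 1.** *Under the first three attacks, if $\rho\le1/6$, then $\mathbb P(\hat B\ne B)\le1/(n^2d)+2n^3\nu$. Under the mean shift attack with identically distributed Gaussian benign rows and $\eta=0$, we have $\mathbb P(\hat B\ne B)\to0$ as $d\to\infty$ with $n,z$ fixed.*

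Suppose the ratios $\sigma_j/\sqrt{\Sigma_{jj}}$, or $\sigma_j/|\mu_j|$, are bounded. Then exact detection holds in MANDERA's double limit whenever $\kappa=o(p)$, $\eta\le1/40$ and $n\ge2n_0+2$, taking $L=1$. On that event the retained average is exactly $m_b$.

### 3.2 BUFERA for defending against arbitrary attacks

Ranks do not reveal how large the top entry of a column is. We therefore aggregate by the retained medians $\hat m_j=Q_{\hat B,j}(1/2)$.

**Corollary 2.** *Let the benign data be identically distributed with $N_i=N$, and let $\bar\varepsilon\le1/2-\gamma$ for some $\gamma>0$. Put $\beta=\max_j\sup_t|F_j(\mu_j+t\sigma_j/\sqrt N)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function. Under every attack,*
$$\mathbb E\Big[\mathbb I(\mathcal E)\,\frac1p\sum_j\frac{(\hat m_j-\mu_j)^2}{\sigma_j^2}\Big]\le\frac{C_\gamma}N\Big(\mathbb ED(\hat B)+\frac1n+\beta^2\Big).$$

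With $d\ge n$ and $L\asymp n$, the bound has order $1/(nN)+\beta^2/N$. Here $\beta=0$ for Gaussian messages, and $\beta=O(N^{-1/2})$ under bounded standardized third moments. The contamination term $\varepsilon^2/N$ of the unfiltered median has disappeared.

### 3.3 Robust estimation of product distributions

**Corollary 3.** *Draw $n$ independent points from a product law with continuous marginals, and let an adversary inspect them and replace at most $\varepsilon n$. Let $0<\delta<1/2$ and $L=\lceil\varepsilon n+\log(3/\delta)\rceil\le n/4$. Run the spectral version with $\kappa=1$, $\eta=0$ and no screening. With probability at least $1-\delta$,*
$$pD(\hat B)\le C\Big(\frac{p+\log(1/\delta)}n+\varepsilon^2\log\frac1\varepsilon\Big).\tag{4}$$

No symmetry, moments or scales are required. For comparison, Novikov et al. (2023, Theorem 1.4) treat symmetric marginals with mass at least $1/100$ within distance $s$ of their centres. Their squared Euclidean error is $s^2$ times the right side of (4), with $p\log p$ in place of $p$.

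In their setting, add independent uniform noise on $[-2s,2s]$ to every entry. The marginal densities are then at least $1/(400s)$ within distance $s$ of the centres $\mu_j$. Once the right side of (4) is below $400^{-2}$, we get $|\hat m_j-\mu_j|\le400s|F_j(\hat m_j)-1/2|$ for all $j$. This removes the factor $\log p$ for product laws with known $s$. We do not cover their whole semi-product class.

### 3.4 Computational efficiency

Screening takes $O(n^3p+n^5)$ operations. The spectral filter solves $O(n^2\log n)$ eigenproblems for Gram matrices of order at most $n$, each formed in $O(n^2p)$ operations. It suffices to maximize each variance within an additive $1/n$, which adds only $O(1/n)$ in Appendix D. The full version takes exponential time.

## 4 Discussion and Conclusion

Against arbitrary attacks, ranks carry all the information that a detector needs, up to constants. In high dimension with homogeneous nodes, accuracy is limited only by sampling error and by the number of benign nodes the server is prepared to lose.

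Some limitations remain. BUFERA requires upper bounds on $\kappa$ and $\eta$. We assume continuous marginals and exclude the boundary case $n=2n_0+1$. We have not proved the optimal rate in polynomial time when the additional term in Theorem 2(c) dominates. The constants are not optimized: with a hundred nodes, only the screening stage would be active. We report no experiments.

## References

- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.
- M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, 2018.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
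- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742, 2024.
- S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. UAI, 1998.
- A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.
- K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.
- G. Novikov, D. Steurer, S. Tiegel. Robust mean estimation without moments for symmetric distributions. arXiv:2302.10844, 2023.
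- J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Byzantine-robust distributed learning: towards optimal statistical rates. ICML, 2018.
- W. Zhu, B. Z. H. Zhao, S. Luo, K. Deng. MANDERA: Malicious node detection in federated learning via ranking. arXiv:2110.11736, 2021, and later revisions.

## A Proof of Lemma 1

**Tensorization.** Inequality (1) extends to functions $h_j$ of the $j$-th coordinates of several independent vectors that each satisfy (1). Apply (1) to the last vector conditionally on the others. This replaces $h_j$ by $(\mathbb E_{\rm last}h_j^\kappa)^{1/\kappa}$, and induction finishes the argument. In particular, (1) holds for functions of entire benign columns.

**One column.** For $v\in\mathbb R^B$, put

$$Z_j(v)=\sup_{H_j}\Big|\sum_{i\in B}v_i\big(\mathbb I(M_{ij}\in H_j)-F_{ij}(x_j)\big)\Big|,\qquad \Lambda(v)=\|(Z_j(v))_j\|.$$

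Then $\Lambda$ is a seminorm. Suppose $\sum_iv_i^2=1$. Attach independent random signs to the $v_i$, order them by $M_{ij}$, and let $T$ be the largest absolute partial sum. Lévy's and Hoeffding's inequalities give $\mathbb P(T>s)\le4e^{-s^2/2}$. By symmetrization,

$$\mathbb Ee^{Z_j(v)^2/16}\le\mathbb Ee^{T^2/4}\le1+\int_1^\infty4y^{-2}\,dy=5 .$$

**All columns.** Tensorization now gives $\mathbb Ee^{d\Lambda(v)^2/16}\le5^d$. Hence

$$\mathbb E\Lambda(v)^2\le26,\qquad \mathbb P\big(\Lambda(v)^2>16(\log5+t/d)\big)\le e^{-t}.\tag{5}$$

Since $\sum_{i\in B}F_{ij}=n_1F_j$, taking $v_i=n_1^{-1/2}$ gives $W\le\sqrt{n_1}\Lambda(v)$ and $\mathbb EW^2\le26n$.

**Part (i).** For each $k$-subset of $B$, take a $1/2$-net of the Euclidean unit vectors supported on it. Together these nets need at most $(5en/k)^k$ points. Apply (5) with $t=6k\log(en/k)+d$. Since $(en/k)^k\ge\max\{en,e^k\}$, the total failure probability is at most

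$$5^k(en/k)^{-5k}e^{-d}\le e^{-k}/(4n^2d).\tag{6}$$

Otherwise, all unit $v$ supported on at most $k$ nodes satisfy

$$\Lambda(v)^2\le64(\log5+t/d)\le384\big(1+k\log(en/k)/d\big).$$

For every pattern, $\|\sum_iv_i(Y_i-\phi)\|\le\Lambda(v)+\sqrt k\,\eta$, and the square of this bound is at most $784k\psi_k$. Take the inner product with $a$ and maximize over $v$ supported on $J$ to obtain (2).

**Part (ii).** Let $\delta_{ij}=\sup_x|F_{ij}(x)-F_j(x)|$. In column $j$, benign node $k$ lies above benign $i$ and $l$ with probability $\int F_{ij}F_{lj}\,dF_{kj}$. Replacing the integrand by $F_j^2$ and integrating by parts shows that this is within $\delta_{ij}+\delta_{lj}+\delta_{kj}$ of $\int F_j^2\,dF_j=1/3$. The same holds for lying below both. Thus $|\mathbb E\pi_s-1/3|\le6\eta$ for all $s$.

For indicators $I_j$ determined by the respective benign columns, tensorization and Hoeffding's lemma give $\mathbb E\exp(\lambda\sum_j(I_j-\mathbb EI_j))\le e^{\kappa p\lambda^2/8}$. Therefore

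$$\mathbb P\Big(\Big|\frac1p\sum_j(I_j-\mathbb EI_j)\Big|>s\Big)\le2e^{-2ds^2}.\tag{7}$$

A union bound over at most $3n^3/2$ frequencies shows that (ii) fails with probability at most $1/(2n^2d)$. Benign ties have probability zero. Adding (6) for the two values of $k$ completes the proof. $\square$

## B Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* As $n/2\ge n_0+1$, a set with more than $n/2$ elements contains two benign nodes $i,l$. If it is closed, it contains $\Gamma(i,l)$, which contains $B$ by Lemma 1(ii). Thus $B\subseteq S_0$. Under an exposed attack, $\Gamma(i,l)=B$ for all benign pairs. So $B$ is itself one of the intersected sets. $\square$

*Proof of Lemma 3.* Fix a test and put $g_i=\langle a,Y_i-\phi\rangle$. By (2) with $k=L$, fewer than $L$ benign nodes have $|g_i|>\tau$, and their values $g_i^2$ sum to at most $L\tau^2$. At least $n_1-L+1>n/2$ nodes have $|g_i|\le\tau$, so $|\tilde y-\langle a,\phi\rangle|\le\tau$.

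If $t_i>0$, it follows that $|g_i|>\tau$ and $t_i\le4g_i^2$. We conclude that

$$\sum_{i\in B}t_i\le4L\tau^2,\qquad |g_i|\le3\tau+\sqrt{t_i}\quad\text{for every node }i.\tag{8}$$

In particular, no step is made when $S_0=B$. In any step that is made, benign nodes receive a share of the penalty strictly below $L/f$. In an accepted run their total penalty is therefore below $L$, so at most $L-1$ of them are discarded.

Finally, let $n_0\ge1$ and $f\ge2n_0+L$. The total penalty $P$ satisfies

$$P\le2n_0+(L/f)P\le f-L+(L/f)P,$$

and so $P\le f$. Doubling thus stops at some $f\le2(2n_0+L)$. If $n_0=0$, it stops at $f=L$. $\square$

## C Proof of Theorem 1

### C.1 The sampling term

Draw independent $\theta_j\sim\mathcal N(0,1)$, and let all nodes send independent entries $\mathcal N(\theta_j,1)$. The posterior of $\theta_j$ is Gaussian with variance $1/(n+1)$. Any estimator therefore has $|\hat\theta_j-\theta_j|\ge1/(2\sqrt{n+1})$ with probability at least $1/2$. Hence $\mathbb E(\Phi(\hat\theta_j-\theta_j)-1/2)^2\ge c/n$.

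This gives the term $c/n$ in (b). Applied to the retained medians, it gives $\mathcal R(L)\ge c/n$.

### C.2 Finding nodes to copy

Put $\chi_k=\min\{1,\psi_k\}^{1/2}$ and $U_i=M_i-(1/2,\dots,1/2)$. We claim that for $4\le k\le c_0n$ there is a law in $\mathcal P(\kappa,\eta)$, with every $F_j$ uniform on $[0,1]$, such that

$$\mathbb E\max_{K\subseteq B,\ |K|=k}\Big\|\sum_{i\in K}U_i\Big\|\ge c_1k\chi_k .\tag{9}$$

By symmetry and the Paley–Zygmund inequality, a sum of $m$ independent uniforms on $[-1/2,1/2]$ exceeds $c\sqrt m$ with probability at least an absolute constant $q\in(0,1/2)$. It suffices to obtain each of the three terms of $\psi_k$ separately, capped at 1.

*The term $1/k$.* Use independent uniform entries and any fixed $K$. The norm dominates the mean absolute coordinate, whose expectation is at least $c\sqrt k$.

*The term $\eta^2$.* Use independent entries. Give $k$ nodes the density $1+\eta\,\mathrm{sgn}(x-1/2)$, another $k$ the density $1-\eta\,\mathrm{sgn}(x-1/2)$, and the rest the uniform density. Every coordinate of the first group's sum has mean $k\eta/4$.

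*The term $\log(en/k)/d$.* Let $b=\lfloor\kappa\rfloor$ and $h=\lfloor p/b\rfloor$, so that $bh\ge p/2$ and $h\le2d$. Each row consists of $h$ independent uniforms, each repeated $b$ times, followed by independent uniforms. Let $a$ be the indicator of the first $bh$ coordinates, and set

$$t=\min\Big\{h,\Big\lfloor\frac{\log(n_1/(2k))}{\log(1/q)}\Big\rfloor\Big\}.$$

For small $c_0$, we have $t\ge1$ and $t\ge c\min\{h,\log(en/k)\}$. Split the $h$ variables into $t$ groups of size at least $h/(2t)$, and apply the Paley–Zygmund bound to each group. This gives

$$\mathbb P\big(\langle a,U_i\rangle\ge c\sqrt{t/h}\big)\ge q^t\ge2k/n_1 .$$

By Chebyshev's inequality, at least $k$ benign nodes have this property with probability at least $1/2$. This proves (9).

### C.3 Part (a)

Fix an integer $A\ge4$ with $c_1\sqrt A\ge115$, and let $k=AL$. If the constant in $L\le cn_0$ is small enough, then $k\le\min\{n_0,c_0n\}$.

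Use the law in (9). Let $K$ attain the maximum, let $a$ be the unit direction of its sum, and set $y_i=\langle a,U_i\rangle$. The attacker makes $m=\lfloor n_0/k\rfloor\ge n_0/(2k)$ copies of each node of $K$. The remaining malicious nodes send $U_i=0$. Finally, assign the node labels uniformly at random. Each fixed labelling is an admissible instance, so an $L$-safe detector still has $\mathbb E|B\setminus S|\le L$.

Swapping the labels of an original and its copy leaves $M$ unchanged. Given the benign rows before labelling, both are therefore retained with the same probability. Consequently,

$$\mathbb E\sum_{i\in S}y_i=\mathbb E\sum_{i\in B\cap S}y_i+m\,\mathbb E\sum_{i\in K\cap S}y_i\ \ge\ -\frac{\sqrt n}2+c_1mk\chi_k-2m\,\mathbb E\sum_{i\in B\setminus S}|y_i|.\tag{10}$$

Here we used $\mathbb E\|\sum_{i\in B}U_i\|^2\le n/4$, which holds because the sum is centred.

For benign entries, $U_{ij}=-\int_0^1(\mathbb I(M_{ij}\le x)-x)\,dx$. Jensen's inequality and (2) show that, on $\mathcal E$, we have $\sum_{i\in J}y_i^2\le L\tau^2$ whenever $J\subseteq B$ and $|J|\le L$. Splitting an arbitrary $J\subseteq B$ into such sets, and also using $|y_i|\le1/2$, gives

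$$\sum_{i\in J}|y_i|\le28\chi_L(|J|+L).$$

The event $\mathcal E^c$ contributes at most $1/(2n)\le L\chi_L$ to the last expectation in (10). That expectation is therefore at most $57L\chi_L$.

Since $k\chi_k^2$ is nondecreasing in $k\le n$, we have $k\chi_k\ge\sqrt A\,L\chi_L$. The right side of (10) is thus at least $n_0\chi_L/(2A)-\sqrt n/2$.

On the other hand, the mean of $U_{ij}$ over a nonempty $S$ is $\int_0^1(Q_{S,j}(u)-u)\,du$. Hence $\sum_{i\in S}y_i\le n\sqrt{D(S)}$. It follows that $\varepsilon^2\chi_L^2\le C(\mathcal R(L)+1/n)$. Together with C.1, this proves (a).

### C.4 Part (b)

Now put $b=\lfloor\kappa/2\rfloor$ and $h=\lfloor p/b\rfloor\le4d$. Let

$$\alpha=\varepsilon/2,\qquad s(x)=\mathrm{sgn}(1/2-x),\qquad \vartheta^2=\min\{1,\log(1/\alpha)/(2h)\}.$$

Draw $\zeta\sim\mathrm{Bernoulli}(\alpha)$. Given $\zeta$, draw $X_1,\dots,X_h$ independently with density $1+\vartheta(\zeta-\alpha)s(x)$ on $[0,1]$. Repeat each variable $b$ times and fill the remaining coordinates with independent uniforms. Call the resulting law $P$, and its conditional laws $P^0,P^1$. The marginals of $P$ are uniform.

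The law $P^0$ satisfies (1) by its block structure. To check $P$, we use the inequality of Kearns and Saul (1998):

$$\mathbb Ee^{\lambda(\zeta-\alpha)}\le\exp\frac{(1-2\alpha)\lambda^2}{4\log((1-\alpha)/\alpha)}\le\exp\frac{\lambda^2}{2\log(1/\alpha)}\qquad(\alpha\le1/4).$$

Take $f_l\ge0$ with $\int_0^1f_l=1$, and put $w_l=\int_0^1f_ls\in[-1,1]$. Then

$$\mathbb E\prod_lf_l(X_l)=\mathbb E\prod_l\big(1+\vartheta(\zeta-\alpha)w_l\big)\le e^{\sum_lw_l^2/4}\le\prod_l(1+w_l^2)^{1/2}\le\prod_l\Big(\int_0^1f_l^2\Big)^{1/2}.$$

The first inequality uses $1+x\le e^x$ and $(\sum w_l)^2\le h\sum w_l^2$. The last is Bessel's inequality. Hölder's inequality within each repeated block now shows that $P$ has index at most $2b\le\kappa$.

Consider two experiments with uniformly random labels.

1. Benign rows follow $P$ and malicious rows follow $P^0$. Let $T$ count the benign rows with $\zeta=1$.
2. Benign rows follow $P^0$. The attacker draws $T\sim\mathrm{Bin}(n_1,\alpha)$, sends $\min\{T,n_0\}$ rows from $P^1$, and sends the rest from $P^0$.

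The variable $T$ has the same law in both experiments. Given any value $T\le n_0$, so does $M$. Markov's inequality gives $\mathbb P(T\le n_0)\ge1/2$.

In at least half the coordinates, the two benign distribution functions on $[0,1]$ are $x$ and $x-\alpha\vartheta\min\{x,1-x\}$. At any point, one of them differs from $1/2$ by at least $\alpha\vartheta/8$. The two risks therefore sum to at least $(\alpha\vartheta)^2/256$. Together with C.1, this proves (b). $\square$

## D Proof of Theorem 2

Part (a) follows from Lemmas 2 and 3, since $\mathbb E|B\setminus\hat B|\le L-1+n\,\mathbb P(\mathcal E^c)\le L$.

### D.1 Common estimates

As $D\le1$, the event $\mathcal E^c$ contributes at most $n^{-2}$ to the risk. Work on $\mathcal E$, and put $S=\hat B$, $G=S\cap B$ and $A=S\setminus B$. Then $|B\setminus G|<L$ and $|G|>n/2$.

For the level-$r$ cut, every coordinate of $\bar Y_S$ is $r/|S|$, and $x_j$ is the $r$-th retained order statistic. Therefore

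$$\sqrt{D(S)}\le\max_r\|\bar Y_S-\phi\|+2/n .\tag{11}$$

For every cut, $\|\bar Y_S-\phi\|\le2(W+L+n_0)/n$. This proves (3) for both versions when $\psi_L\ge1$. Assume from now on that $\psi_L<1$.

Apply (2) and Cauchy–Schwarz to $B\setminus G$. For every cut,

$$\|\bar Y_G-\phi\|\le\omega:=\frac{2(W+L\tau)}n,\qquad \mathbb E\omega^2\le C\Big(\frac1n+\bar\varepsilon^2\tau^2\Big).\tag{12}$$

It remains to bound $\Delta=\bar Y_S-\bar Y_G$. We may suppose $\Delta\ne0$, so that $A\ne\emptyset$.

When the accepted run ends, every available test has $\sum_{i\in S}t_i\le16\tau^2\bar\varepsilon n$, by Lemma 3. For these tests, (8) gives

$$\sum_{i\in A}g_i^2\le18\tau^2n_0+32\tau^2\bar\varepsilon n\le50\tau^2\bar\varepsilon n,\qquad g_i=\langle a,Y_i-\phi\rangle .\tag{13}$$

### D.2 The full version

The direction $a=\Delta/\|\Delta\|$ is tested for every cut. Let $\bar g_G$ be the mean of $g_i$ over $G$. By (12), (13) and Cauchy–Schwarz,

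$$\|\Delta\|=\frac1{|S|}\sum_{i\in A}(g_i-\bar g_G)\le16\bar\varepsilon\tau+\omega .$$

Now (11) and (12) prove (b). The bound holds for all cuts, including those using a different level in each column, which proves the remark.

### D.3 The spectral version

Fix a level, and let $\lambda$ be the largest variance of $(g_i)_{i\in S}$ over unit directions. In the direction of $\Delta$, split the variance into its parts within and between $G$ and $A$. The part between the groups equals $(|G|/|A|)\|\Delta\|^2$. Thus, in that direction,

$$\lambda\ge\frac1{|S|}\sum_{i\in G}(g_i-\bar g_G)^2+\frac{\|\Delta\|^2}{2\varepsilon}.\tag{14}$$

In the tested direction, (13) gives

$$\lambda\le\frac1{|S|}\sum_{i\in G}g_i^2+100\,\bar\varepsilon\tau^2 .\tag{15}$$

By (2) with $k=n_1$, the first term in (15) is at most $C(1/n+1/d+\eta^2)$. Hence

$$\|\Delta\|^2\le C\varepsilon\big(1/n+1/d+\eta^2+\bar\varepsilon\tau^2\big).$$

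With (11) and (12), this proves the first assertion of (c).

### D.4 Independent coordinates

In this case the benign variances in (14) and (15) nearly cancel. Let $\mathcal G$ consist of the functions

$$g(z)=\big\langle a,(\mathbb I(z_j\in H_j))_j-\phi\big\rangle$$

for all patterns and unit $a$. For a fixed $g$, expectations below refer to a fresh benign row. Set

$$V=\sup_{g\in\mathcal G}\Big|\frac1{n_1}\sum_{i\in B}\min\{g(M_i)^2,\tau^2\}-\mathbb E\min\{g^2,\tau^2\}\Big| .$$

The map $x\mapsto\min\{x^2,\tau^2\}$ is $2\tau$-Lipschitz and vanishes at zero. With independent random signs $e_i$, symmetrization and the contraction inequality give

$$\mathbb EV\le\frac{C\tau}{n_1}\mathbb E\sup_{g}\Big|\sum_{i\in B}e_ig(M_i)\Big|\le\frac{C\tau}{n_1}\mathbb E\Lambda\big((e_i)_i\big)\le\frac{C\tau}{\sqrt n}.\tag{16}$$

The last step is (5), applied conditionally on the signs.

Each $g\in\mathcal G$ is centred, with variance

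$$v_g=p^{-2}\sum_ja_j^2\phi_j(1-\phi_j)\le1/(4p).$$

Hoeffding's inequality gives $\mathbb P(|g|>x)\le2e^{-2px^2}$. Since $p\tau^2\ge\log(en/L)\ge1$,

$$0\le v_g-\mathbb E\min\{g^2,\tau^2\}\le e^{-2p\tau^2}/p\le\tau^2L/n .$$

The sums $\sum_{i\in G}g_i^2$ and $\sum_{i\in B}\min\{g_i^2,\tau^2\}$ differ by at most $L\tau^2$. One direction uses the tail bound in the proof of Lemma 3, and the other uses $|B\setminus G|<L$. Also $\big|n_1-|S|\big|\le\bar\varepsilon n$. Combining these facts,

$$\Big|\frac1{|S|}\sum_{i\in G}g_i^2-v_g\Big|\le2V+6\bar\varepsilon\tau^2 .$$

At level $r$, put $u=r/|S|$ and $\ell=\|\bar Y_S-\phi\|$. Then $\max_j|\phi_j-u|\le\sqrt p\,\ell$. For every unit direction, therefore,

$$|v_g-u(1-u)/p|\le\ell/\sqrt p\le\tau\ell .$$

Insert the last two bounds into (14) and (15), using $|\bar g_G|\le\omega$. The common term $u(1-u)/p$ cancels, leaving

$$\|\Delta\|^2\le C\varepsilon\big(V+\bar\varepsilon\tau^2+\tau\ell+\omega^2\big).$$

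Since $\ell\le\|\Delta\|+\omega$, Young's inequality absorbs the term linear in $\ell$. Uniformly over levels,

$$\ell^2\le C\big(\varepsilon V+\bar\varepsilon^2\tau^2+\omega^2\big).\tag{17}$$

Finally, (16) gives $\varepsilon\,\mathbb EV\le C(\varepsilon^2\tau^2+1/n)$. With (11) and (12), this proves (3). $\square$

## E Proofs of the Corollaries

*Proof of Corollary 1.* Fix a malicious node $k$ and benign nodes $i\ne l$. Under the Gaussian attack, $M_{kj}$ lies between $M_{ij}$ and $M_{lj}$ with probability at most

$$\frac{\mathbb E|M_{ij}-M_{lj}|}{\sqrt{2\pi\Sigma_{jj}}}\le\frac{\sigma_j}{\sqrt{N^*\Sigma_{jj}}}.$$

Under sign flipping, this event requires one of $M_{ij},M_{lj},m_{b,j}$ to be at distance at least $|\mu_j|$ from $\mu_j$. By Chebyshev's inequality, its probability is at most $3\sigma_j^2/(N^*\mu_j^2)$.

In both cases $\mathbb E\pi_1\le\nu$. Fitting requires $\pi_1\ge1/6$, which has probability at most $6\nu$. There are at most $n^3/4$ choices of $k$ and $\{i,l\}$, so Theorem 2(a) gives the bound.

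Under mean shift, $\mathbb E(\pi_0-\pi_2)=1-2\,\mathbb P(M_{i1}<M_{k1})$. Since $n_1\ge3$, a studentized Gaussian residual is symmetric, has no atoms, and gives positive mass to $(-z,0)$. This expectation is therefore a positive number depending only on $z$ and $n_1$. Each malicious entry is a function of its benign column, so (7) applies. Fitting requires $|\pi_0-\pi_2|\le2\rho\to0$. The attack is thus exposed with probability tending to one. $\square$

*Proof of Corollary 2.* Fix $j$. Put $\xi_i=\sqrt N(M_{ij}-\mu_j)/\sigma_j$, $\hat\xi=\sqrt N(\hat m_j-\mu_j)/\sigma_j$ and $K=2/\sqrt\gamma$. If $|\hat\xi|\le K$, then

$$|\hat\xi|\le C_\gamma|\Phi(\hat\xi)-1/2|\le C_\gamma\big(|F_j(\hat m_j)-1/2|+\beta\big).$$

On $\mathcal E$, at least $(|G|-|A|)/2\ge\gamma n$ benign entries lie weakly on each side of the retained median. If $|\hat\xi|>K$, it follows that

$$\hat\xi^2\le\frac1{\gamma n}\sum_{i\in B}\xi_i^2\;\mathbb I\big(\#\{l\in B\setminus\{i\}:|\xi_l|>K\}\ge\gamma n-1\big).$$

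Each indicator is independent of its factor $\xi_i^2$. Since $\mathbb P(|\xi_l|>K)\le\gamma/4$, Chebyshev's inequality bounds its mean by $4/(\gamma n)$; this bound is trivial when $\gamma n<4$. The second case therefore contributes at most $4/(\gamma^2n)$ in expectation. Averaging over $j$ finishes the proof. $\square$

*Proof of Corollary 3.* Let $t=\log(3/\delta)\le L$, and define $W^*,V^*$ as $W,V$ for the $n$ points before replacement. Each of the following fails with probability at most $\delta/3$.

- Inequality (2) holds for these points with $k=L$, by (6).
- $(W^*)^2\le Cn(1+t/p)$, by (5).
- $V^*\le C\big(\tau/\sqrt n+\tau\sqrt{t/(np)}+\tau^2t/n\big)$.

The third statement combines (16) with Talagrand's inequality (Bousquet, 2002). For functions with values in $[0,b]$ and variances at most $s^2$, that inequality bounds the uniform deviation $V^*$ by $C(\mathbb EV^*+s\sqrt{t/n}+bt/n)$ with probability at least $1-e^{-t}$. Here $b=\tau^2$ and $s^2\le\tau^2/(4p)$.

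Let $B$ be the set of unreplaced points. It inherits (2), and satisfies $W\le W^*+L\tau$ and $V\le2V^*+2\varepsilon\tau^2$. The derivations of Lemma 3 and (17) are deterministic given (2) with $k=L$, the absence of benign ties, and $B\subseteq S_0$. They therefore apply to this $B$. By (11), (17) and Young's inequality,

$$pD(\hat B)\le C\Big(\frac{p+t}n+\frac{L^2}{n^2}\Big(\frac pL+\log\frac{en}L\Big)\Big).$$

If $\varepsilon n\ge t$, then $\varepsilon\le L/n\le3\varepsilon$, so $(L/n)^2\log(en/L)\le C\varepsilon^2\log(1/\varepsilon)$. Otherwise $(L/n)^2\log(en/L)\le L/n\le3t/n$. Both cases give (4). $\square$
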